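# RECOUNT: A Multilevel Framework for Robust Gradient Aggregation with Optimal Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant computation lets a parameter server estimate a gradient as accurately as if no node were faulty. DETOX (Rajput, Wang, Charles and Papailiopoulos, 2019) achieves this against $q$ Byzantine nodes out of $p$ by computing every gradient about $2\log_2 q$ times, provided that $q/p$ is a small constant. We present RECOUNT, which recomputes a small sample of the majority votes and uses the results to cancel the bias of the others. For any fixed Byzantine fraction below $1/2$, it attains the error of DETOX with redundancy $O(\log\log q)$ in two rounds, $O(\log\log\log q)$ in three rounds, and $O(1)$ in $O(\log^* p)$ rounds. We prove a matching lower bound for every number of rounds. It covers arbitrary adaptive assignments and messages, and holds even if faulty nodes only withhold their replies. These results determine the minimax gradient error, up to constants, jointly in the number of nodes, faults and rounds, the computational load, and the confidence level.

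## 1 Introduction

In distributed training, a parameter server (PS) combines gradients computed by $p$ nodes. If a single gradient has variance $\sigma^2$, then $b$ gradients determine the true gradient to within $O(\sigma\sqrt{\ln(1/\delta)/b})$ with probability $1-\delta$. When $q$ nodes are Byzantine and each sample goes to a single node, an additional error of order $\sigma\sqrt{q/b}$ is unavoidable in the worst case [2].

DETOX [1] removes this term. It gives each batch to a random group of $r$ nodes, takes a majority vote in each group, and applies median of means to the votes. Its main theorem [1, Theorem 3] gives error

$$O\Big(\sigma\sqrt{\ln(1/\delta)/b}\Big)\tag{1}$$

when $r\ge 3+2\log_2q$ and $\epsilon=q/p$ is below a small constant ($1/80$ in the proof). The logarithm ensures that almost no vote is corrupted. Estimating a mean does not require this much, however. It is enough to know the *total effect* of the corrupted votes, which the PS can estimate by sampling once they have been cast.

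**Our contributions.** Define

$$\Lambda_0=\frac{p}{\ln(1/\delta)},\qquad \Lambda_j=\max\{1,\ \log_{1/\epsilon}\Lambda_{j-1}\}.\tag{2}$$

We show that redundancy of order $\Lambda_k$ is sufficient (Theorem 3) and necessary (Theorem 4) to attain (1) in $k$ rounds. For fixed $\epsilon$ and $\delta$, and $b\ge kp$, the comparison is as follows.

| Method | Byzantine fraction | Rounds | Redundancy for error (1) |
|---|---|---|---|
| DETOX [1] | at most $1/80$ | 1 | $O(\log q)$ |
| RECOUNT | below $1/2$ | 1 | $\Theta(\log q)$, optimal |
| RECOUNT | below $1/2$ | 2 | $\Theta(\log\log q)$, optimal |
| RECOUNT | below $1/2$ | fixed $k$ | $\Theta(\log^{(k)}q)$, optimal |
| RECOUNT | below $1/2$ | at most $\log^*(2p)$ | $O(1)$ |

Here $\log^{(k)}$ is the $k$-fold iterated logarithm, and $\log^*y$ is the number of applications of $\log_2$ needed to bring $y$ to at most 1.

RECOUNT assumes only finite variance. It does not know $\sigma$, and the PS evaluates no gradients. A variant replaces (1) by the sharper sub-Gaussian rate.

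The one-round upper bound is a refinement of the analysis in [1]. The main new results are the protocol for $k\ge2$ and the lower bound for all $k$. The lower bound shows that, at fixed $\epsilon$ and $\delta$, additional rounds are the only way to beat the logarithm of DETOX in this model.

**Related work.** Robust aggregation without redundancy was analyzed by Yin et al. [3], and near-optimal rates were obtained by Zhu et al. [2]. At the other extreme, DRACO [4] recovers the exact gradient sum with redundancy $2q+1$. Interaction and gradient evaluations at the PS reduce this to $q+1$ [5, 6]. Among intermediate schemes, ByzShield [7] treats adversaries that choose their nodes after seeing the assignment, and Li et al. [8] use cyclic redundancy to reduce the spread of honest messages. Logarithmic lower bounds are known for one-round approximate gradient codes with stragglers [9]. These concern recovery of a prescribed sum rather than statistical error.

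The closest use of recomputation is by Gupta and Vaidya [10] and Gorbunov et al. [11]. They check random gradients in order to identify and remove faulty nodes over many iterations. Our checks repair the current estimate. The guarantee therefore holds in each iteration, even if the faulty set changes every round.

Our estimator borrows the telescoping idea of multilevel Monte Carlo [12] and inverse probability weighting [13]. Its final aggregation step is due to Minsker [14] and to Lugosi and Mendelson [15]. Iterated-logarithm trade-offs with the number of rounds are known for other problems, such as sparse set disjointness [16]. Hiding a shift of the mean by data-dependent censoring appears in Ma et al. [17]. Our lower bound must also handle a PS that replicates samples and requests the missing ones again.

## 2 Problem Setup

Fix one training iteration, and let $G$ be the true gradient at the current model. As in [1], the sample gradients $X_1,X_2,\ldots$ are independent draws from a distribution on $\mathbb R^d$ with mean $G$. Its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma\le\sigma^2$, where $\sigma>0$. The pool of samples is finite, but as large as the protocol requires. An estimate $\hat G$ is *$\Delta$-inexact* if $\|\hat G-G\|\le\Delta$.

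In each of $k$ rounds, the PS assigns samples to nodes, using earlier replies and fresh random coins. An honest node returns a prescribed function of the gradients it has evaluated. A protocol has *load* $T$ if, on every sequence of replies,

$$\sum_{t=1}^k\ \max_{v\in[p]}\ (\text{number of gradients assigned to node }v\text{ in round }t)\le T.$$

Its *redundancy* relative to batch size $b$ is $r=pT/b$. This agrees with the redundancy ratio of [1].

**Byzantine nodes.** An unknown set $Q$ of at most $q\ge1$ nodes is fixed in advance. These nodes may collude and reply arbitrarily. They see all gradients, and all assignments and messages up to and including the current round. They cannot predict coins that the PS has yet to toss. Our upper bounds also allow $Q$ to be chosen anew before each round's assignment.

Throughout, $\epsilon=q/p\le\epsilon_0<1/2$ and $e^{-p}\le\delta\le1/2$. Hidden constants depend only on $\epsilon_0$. We write

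$$\ell=\ln(1/\delta),\qquad B=1/\epsilon,\qquad x=p/\ell,\qquad a_t=\Lambda_{k+1-t}\quad(1\le t\le k+1).$$

Then $1\le a_1\le\dots\le a_{k+1}=x$ and $a_{t+1}\le B^{a_t}$. Let $k^*$ be the least $j\ge1$ with $\Lambda_j=1$. Since $B>2$, we have $k^*\le\log^*(2p)$.

## 3 RECOUNT: A Framework to Correct the Surviving Byzantine Votes

Fix $k\le k^*$, a target batch size $b>0$, and an accuracy parameter $\kappa\in(0,1]$. The main case is $\kappa=1$. Set

$$K=\lceil10\ln(2/\delta)\rceil\le22\ell,\qquad N=\lceil kx/a_1\rceil,\qquad m=\lceil b/(KN)\rceil.$$

A *task* is a batch of $m$ samples. There are $K$ blocks, each with its own tasks $0,1,\ldots,N$, and all tasks are disjoint. Within a block, let $g_j$ be the mean gradient of task $j$. The block aims to estimate $\bar g=N^{-1}\sum_{j=1}^Ng_j$. Task 0 serves only as a center.

Each block keeps a running total $\mu$ and a list of *items*. An item $(j,\omega,c)$ represents the unknown vector $y=\omega(g_j-c)$. A vote $z$ on task $j$ gives the *report* $\hat y=\omega(z-c)$. We maintain the property that $\mu+\sum y$ is close to $\bar g$.

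The list has length $n_t$ in round $t$, where

$$n_1=N,\qquad h_t=\Big\lceil\frac{n_t}{8a_{t+1}}\Big\rceil,\qquad n_{t+1}=2h_t.$$

Put $\gamma=1/2-\epsilon_0$ and $\epsilon'=\epsilon/(1-\gamma)<1/2$. A node group in round $t$ has $r_t$ seats, where $r_t$ is the least odd positive integer such that

$$\big(4\epsilon'(1-\epsilon')\big)^{r_t/2}\le\eta_t:=\frac{\kappa\,2^{-t}}{1000\,a_{t+1}^2}.$$

To fill the seats of a round, the PS lists them block by block and group by group. It cuts this list into *passes* of $\lceil\gamma p\rceil$ seats, the last possibly shorter. Each pass is filled independently, by sampling nodes uniformly without replacement. A group's vote is the value returned by a majority of its seats, or zero if there is no such value.

> **Algorithm 1: RECOUNT, with final aggregator $\mathcal A$**
>
> 1. In round 1, obtain votes $z_0,\ldots,z_N$ on the tasks of every block. Set $\mu=z_0$ and form the list $\{(j,1/N,z_0):1\le j\le N\}$. The votes $z_1,\ldots,z_N$ supply its reports.
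> 2. For $t=1,\ldots,k-1$, apply AUDIT to every block. Then, in round $t+1$, obtain a report on each item of each new list from a newly drawn group.
> 3. In each block $\beta$, let $\hat z_\beta$ be $\mu$ plus the sum of the reports from round $k$.
> 4. Return $\hat G=\mathcal A(\hat z_1,\ldots,\hat z_K)$.

> **Algorithm 2: AUDIT, applied after the replies of round $t$ arrive**
>
> 1. Let $A$ consist of the $h_t$ items whose reports have the largest norms, breaking ties by position. Copy these items to the new list.
> 2. Add the reports of all other items to $\mu$.
> 3. Draw $h_t$ items from the old list, independently and uniformly. For each drawn item $(j,\omega,c)\notin A$ with vote $z$, append $(j,\omega n_t/h_t,z)$ to the new list. For each drawn item in $A$, append an item of weight zero.

Step 3 gives an unbiased estimate of the error made in step 2. Step 1 controls the variance of that estimate, because it discards very large false reports.

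### 3.1 Recovering Most Block Means

Many first-round votes may be corrupted. Nevertheless, most blocks end up close to the mean they would have computed without faults. Proofs are in Appendix A.

**Theorem 1.** *With probability at least $1-\delta/2$, all but at most $K/8$ blocks satisfy*

$$\|\hat z_\beta-\bar g_\beta\|\le32\,\sigma\sqrt{\kappa K/b}.$$

*If $k=1$, the right side can be replaced by zero.*

## 4 RECOUNT Improves the Cost and Robustness of Redundant Aggregation

**Improved cost.** The lists shrink quickly enough to pay for the growing groups.

**Lemma 2.** *Let $F=1+\log_B(1/\kappa)/\Lambda_k$. RECOUNT has load $O(F(k+\Lambda_kb/p))$. Each node sends $O(Fk)$ vectors in total. The PS processes the replies in $O(Fkpd)$ operations, plus one call to $\mathcal A$ on $K$ vectors.*

**Improved robustness.** We consider two final aggregators. One is the geometric median. The other is the *directional median*, defined as any minimizer over $y$ of

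$$\sup_{\|v\|=1}\big|\langle v,y\rangle-\operatorname{median}_\beta\langle v,\hat z_\beta\rangle\big|.$$

**Theorem 3.** *Let $1\le k\le k^*$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

1. *With $\kappa=1$ and the geometric median,*
$$\|\hat G-G\|\le C\sigma\sqrt{\ell/b}.$$
*The load is $O(k+\Lambda_kb/p)$. For $b\ge kp$, the redundancy is $O(\Lambda_k)$.*

2. *With the directional median, taking $\kappa=1$ if $k=1$ and $\kappa=1/K$ otherwise,*
$$\|\hat G-G\|\le C\Big(\sigma/\sqrt b+\sqrt{\|\Sigma\|_{\rm op}\,\ell/b}\Big).$$
*For $b\ge kp$, the redundancy is $O(\Lambda_1)$ if $k=1$ and $O(\Lambda_k+\log_BK)$ otherwise.*

Since

$$\Lambda_1=\max\Big\{1,\ 1+\frac{\ln(q/\ell)}{\ln(1/\epsilon)}\Big\},$$

the case $k=1$ recovers the guarantee of DETOX up to constants, for every $\epsilon_0<1/2$. Each further round takes another logarithm of the redundancy. At $k=k^*$, the slowdown in gradient computation relative to fault-free training is constant.

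In part 2, the confidence term multiplies only the largest eigenvalue of $\Sigma$, which can be $d$ times smaller than $\sigma^2$. If $\delta$ is inverse polynomial in $p$, two rounds give this rate with redundancy $O(\log\log p)$. We make no running-time claim for the directional median.

## 5 The Redundancy of RECOUNT Is Optimal

The next theorem places no restriction on how samples are assigned, how replies are encoded, or how long the messages are.

**Theorem 4.** *Let $k\ge1$ and $e^{-p}\le\delta\le1/100$. Consider a $k$-round protocol that assigns each node at most $T$ gradients in total. Suppose its output is $\Delta$-inexact with probability at least $1-\delta$, for every distribution $\mathcal N(G,\sigma^2)$ on $\mathbb R$ and every attack by a fixed set of at most $q$ nodes. Then*

$$\Delta\ge\frac{\sigma}{40}\sqrt{\frac{\Lambda_k\,\ell}{pT}}.$$

*This remains true if faulty nodes can only reply correctly or stay silent.*

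In particular, error $C\sigma\sqrt{\ell/b}$ requires redundancy at least $\Lambda_k/(40C)^2$.

In the proof, nodes fall silent with probabilities that depend slightly on their data. This moves the evidence about $G$ into samples that the PS has not seen. The PS may request those samples again, and the attack is then repeated on them. The shift carried by each hidden sample grows by one exponential per round, so the attack lasts for $k$ rounds as long as a tower of height $k$ stays below $p/\ell$.

**Corollary 5.** *There is a constant $C_0=C_0(\epsilon_0)$ with the following property. For $e^{-p}\le\delta\le1/100$, all $d,k\ge1$, and $T\ge C_0\min\{k,k^*\}$, the smallest error that a $k$-round protocol of load $T$ can guarantee with probability $1-\delta$, over all distributions with $\operatorname{tr}\Sigma\le\sigma^2$, is*

$$\Theta\left(\sigma\sqrt{\frac{\Lambda_k\ln(1/\delta)}{pT}}\right).$$

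## 6 Conclusion

At a fixed Byzantine fraction and confidence level, the logarithmic redundancy of DETOX is optimal for one round. A second round reduces it exponentially, and $O(\log^*p)$ rounds reduce it to a constant.

Our results concern the estimation of one gradient. They do not rule out further savings from tracking a fixed faulty set across iterations. The constants in our upper bounds are large, and we have not evaluated RECOUNT experimentally. We also leave open the sharp dependence on $1/2-\epsilon$, and whether the term $\log_BK$ in Theorem 3(2) is necessary.

## A Proofs

### A.1 Proof of Theorem 1

Call a group *bad* if Byzantine nodes occupy a majority of its seats. Every other group votes correctly. Let $\mathcal F_t$ contain all gradients and everything that happens before the seats of round $t$ are filled.

**Lemma 6.** *Given $\mathcal F_t$ and the seats of all earlier groups, a group in round $t$ is bad with probability at most $\eta_t$.*

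*Proof.* Each seat is filled uniformly from at least $(1-\gamma)p$ nodes. Given all earlier seats, it is therefore Byzantine with probability at most $\epsilon'$. Let $Z$ count the group's Byzantine seats, and put $u=(1-\epsilon')/\epsilon'>1$. Successive conditioning gives $\mathbb Eu^Z\le(2(1-\epsilon'))^{r_t}$. By Markov's inequality,

$$\Pr(Z\ge r_t/2)\le\big(4\epsilon'(1-\epsilon')\big)^{r_t/2}\le\eta_t.\qquad\square$$

**Spoiled blocks.** Fix a block, and let $\mathcal B_t$ be the set of its items that have bad groups in round $t$. The block is *spoiled in round $t$* if any of the following holds:

- $t<k$ and $|\mathcal B_t|>h_t/2$;
- $t=k$ and $\mathcal B_k\ne\emptyset$;
- $t=1$ and the group of task 0 is bad.

Since $n_{t+1}\le n_t/(4a_{t+1})+2$, induction gives

$$n_t\le4^{1-t}Na_1/a_t+3.\tag{3}$$

Also $Na_1\le2kx$, so $n_k\le5kx$. By Lemma 6 and Markov's inequality, the three events have conditional probabilities at most

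$$2\eta_tn_t/h_t\le0.016\cdot2^{-t},\qquad\eta_kn_k\le0.0025,\qquad\eta_1\le0.0005,$$

respectively. Let $\pi_t$ be the sum of the bounds that apply in round $t$. Then $\sum_t\pi_t\le0.019$.

**One audit.** Let $\mu_t$ and $(y_i)$ be the running total and the item values in round $t$. Define

$$E_t=\mu_t+\sum_iy_i-\bar g,\qquad V_t=\sum_i\|y_i\|^2,\qquad\Psi_t=\|E_t\|^2/\kappa+V_t.$$

For $t=1$, define these quantities with $g_0$ in place of $z_0$. This makes them $\mathcal F_1$-measurable, and changes nothing unless the block is spoiled in round 1. We have

$$E_1=0,\qquad\mathbb E\Psi_1=N^{-2}\sum_{j=1}^N\mathbb E\|g_j-g_0\|^2\le\frac{2\sigma^2}{mN}.\tag{4}$$

Consider a round $t<k$ in which the block remains unspoiled, and write $n=n_t$, $h=h_t$. Let $\zeta_i=y_i-\hat y_i$ for $i\notin A$, and $\zeta_i=0$ for $i\in A$. If $i_1,\ldots,i_h$ are the audit draws, then

$$E_{t+1}=E_t+\frac nh\sum_{j=1}^h\zeta_{i_j}-\sum_i\zeta_i,\qquad V_{t+1}\le V_t+\frac{n^2}{h^2}\sum_{j=1}^h\|\zeta_{i_j}\|^2.$$

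The draws are made after the replies are fixed. Thus $E_{t+1}-E_t$ has conditional mean zero and second moment at most $(n/h)\sum_i\|\zeta_i\|^2$. It follows that

$$\mathbb E_{\rm draws}\Psi_{t+1}\le\Psi_t+\frac{2n}{\kappa h}\sum_i\|\zeta_i\|^2.$$

At least $h/2$ items in $A$ are reported correctly, and each has norm at least that of any report outside $A$. Hence $\|\hat y_i\|^2\le2V_t/h$ for $i\notin A$. Since $\zeta_i=0$ outside $\mathcal B_t$,

$$\mathbb E_{\rm draws}\Psi_{t+1}\le\Psi_t+J_t,\qquad J_t:=\frac{2n}{\kappa h}\sum_{i\in\mathcal B_t}\Big(2\|y_i\|^2+\frac{4V_t}h\Big).\tag{5}$$

We define $J_t$ by this formula whether or not the block is spoiled in round $t$. Given $\mathcal F_t$, it depends only on which groups are bad, and not on their replies. By Lemma 6 and $1\le n/h\le8a_{t+1}$, its expectation given $\mathcal F_t$ and the seats of earlier blocks is at most

$$\frac{12\eta_t}{\kappa}\Big(\frac nh\Big)^2V_t\le2^{-t}\Psi_t.\tag{6}$$

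**Combining the blocks.** The adversary can make the blocks dependent, so we use a product of potentials. Set

$$H=\frac{1000\sigma^2}{mN},\qquad\Gamma_t=\prod_{j=t}^{k-1}(1+2^{-j})\le e,\qquad\Psi_{k+1}=\Psi_k,\qquad J_k=0.$$

For $1\le t\le k+1$, let $\Phi_t=1$ if the block was spoiled before round $t$. Otherwise, let

$$\Phi_t=\sum_{j=t}^k\pi_j+\Gamma_t\Psi_t/H.$$

Similarly, for $t\le k$, let $\phi_t=1$ if the block was spoiled before round $t$. Otherwise, let

$$\phi_t=\mathbf 1\{\text{spoiled in round }t\}+\sum_{j=t+1}^k\pi_j+\Gamma_{t+1}(\Psi_t+J_t)/H.$$

We now add the block index $\beta$. Given the replies of round $t$, the audit draws of different blocks are independent. Therefore (5) gives

$$\mathbb E_{\rm draws}\prod_\beta(1+4\Phi_{\beta,t+1})\le\prod_\beta(1+4\phi_{\beta,t}).$$

For $t=k$ there are no draws, and this holds pointwise.

Each $\phi_{\beta,t}$ is determined by $\mathcal F_t$ and the seats of block $\beta$. By (6) and the definition of $\pi_t$, its expectation given $\mathcal F_t$ and the seats of earlier blocks is at most $\Phi_{\beta,t}$. Integrating from the last block to the first shows that $\prod_\beta(1+4\Phi_{\beta,t})$ is a supermartingale in $t$.

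The variables $\Phi_{\beta,1}$ are independent. By (4), each has mean at most $0.019+2e/1000<1/40$. Markov's inequality now gives

$$\Pr\big(\#\{\beta:\Phi_{\beta,k+1}\ge1\}\ge K/8\big)\le1.1^K\,5^{-K/8}\le e^{-K/10}\le\delta/2.\tag{7}$$

A block with $\Phi_{k+1}<1$ is never spoiled. Its last reports are correct, so $\hat z-\bar g=E_k$. Moreover,

$$\|E_k\|^2\le\kappa\Psi_k\le\kappa H\le1000\,\kappa\sigma^2K/b.$$

If $k=1$, then $E_k=0$ by (4). $\square$

### A.2 Proof of Lemma 2

The ratio $\ln\big(1/(4\epsilon'(1-\epsilon'))\big)/\ln(1/\epsilon)$ is positive and continuous on $(0,\epsilon_0]$, and tends to 1 as $\epsilon\to0$. It is therefore bounded below by a positive constant. Using $\log_Ba_{t+1}\le a_t$ and $a_t\ge a_1$, we get

$$r_t=O\big(1+\log_B(1/\eta_t)\big)=O\big(F(a_t+t)\big).$$

For $1\le j<k^*$, we have $\Lambda_{j-1}\ge2^{\Lambda_j}\ge\Lambda_j+1$. Hence $k\le x$. By (3),

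$$\sum_{t=1}^kn_t(a_t+t)\le Na_1\sum_{t\ge1}4^{1-t}(1+t)+3k(x+k)=O(kx).$$

The total number of seats, including those for task 0, is thus $O(FKkx)=O(Fkp)$. They form $O(Fk)$ passes over all rounds.

In each pass, a node evaluates at most $m$ gradients and sends at most one vector. The load bound follows from

$$km\le k+\frac{kb}{KN}\le k+\frac{a_1b}{p}.$$

Majorities and the $h_t$ largest norms can be found in linear time, so the PS spends $O(d)$ operations per seat. $\square$

### A.3 Proof of Theorem 3

The cost bounds follow from Lemma 2. For the error bounds, we combine Theorem 1 with the arguments of [14, 15]. The vectors $\bar g_\beta$ are independent, with mean $G$ and covariance $\Sigma/(mN)$, where $mN\ge b/K$.

**(1)** By Chebyshev's inequality, $\|\bar g_\beta-G\|>7\sigma\sqrt{K/b}$ has probability at most $1/40$. By the calculation in (7), this happens for at most $K/8$ blocks, except with probability $\delta/2$. Together with Theorem 1, this shows that with probability at least $1-\delta$, at least $3K/4$ of the $\hat z_\beta$ lie within $\tau=39\sigma\sqrt{K/b}$ of $G$.

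Write $D=\|\hat G-G\|$. Since the geometric median minimizes the sum of distances,

$$0\ge\sum_\beta\big(\|\hat G-\hat z_\beta\|-\|G-\hat z_\beta\|\big).$$

If $D>3\tau$, the right side is at least $\frac{3K}4(D-2\tau)-\frac K4D>0$. Hence $D\le3\tau$, and the claim follows from $K\le22\ell$.

**(2)** Now set

$$\tau=128\sigma/\sqrt b+12\sqrt{\|\Sigma\|_{\rm op}K/b},\qquad\psi(u)=\min\{1,(2|u|/\tau-1)_+\}.$$

The function $\psi$ is $(2/\tau)$-Lipschitz. It vanishes for $|u|\le\tau/2$ and equals 1 for $|u|\ge\tau$. Let

$$Z=\sup_{\|v\|=1}\frac1K\sum_\beta\psi(\langle v,\bar g_\beta-G\rangle).$$

For fixed $v$, each summand has mean at most $1/36$, by Chebyshev's inequality. Symmetrization and contraction, with independent random signs $\varepsilon_\beta$, give

$$\mathbb EZ\le\frac1{36}+\frac4\tau\,\mathbb E\Big\|\frac1K\sum_\beta\varepsilon_\beta(\bar g_\beta-G)\Big\|\le\frac1{36}+\frac{4\sigma}{\tau\sqrt b}\le\frac1{16}.$$

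Changing one block changes $Z$ by at most $1/K$. By the bounded differences inequality, $\Pr(Z>5/16)\le e^{-K/8}\le\delta/2$.

We combine this with Theorem 1. With probability at least $1-\delta$, for every unit vector $v$, at least $9K/16$ blocks satisfy

$$|\langle v,\hat z_\beta-G\rangle|\le\tau':=\tau+32\sigma/\sqrt b.$$

The objective defining the directional median is then at most $\tau'$ at $G$, and hence also at $\hat G$. Therefore $\|\hat G-G\|\le2\tau'$. $\square$

### A.4 Proof of Theorem 4

By scaling, take $\sigma=1$. Set

$$R=\max\{1,\Lambda_k/200\},\qquad\theta^2=\frac{\ell R}{2pT}.$$

It suffices to prove $\Delta\ge\theta/2$. Suppose instead that $\Delta<\theta/2$. Comparing $\hat G$ with $\theta/2$ then tests $G=0$ against $G=\theta$, with error probability at most $\delta$ under every permitted attack.

**Lemma 7.** *Let $P_0,P_1,I$ be laws with $\mathrm{KL}(I\|P_i)\le\ell/4$ for $i=0,1$. Every test between $P_0$ and $P_1$ errs with probability greater than $2\delta$ under one of them.*

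*Proof.* For some $i$, the event $A$ that the test rejects $i$ has $I(A)\ge1/2$. Data processing gives $\ell/4\ge\frac12\ln(1/P_i(A))-\ln2$. Thus $P_i(A)\ge\sqrt\delta/4>2\delta$. $\square$

If $\Lambda_k<200$, use no faults and reveal all assigned samples to the PS. There are at most $pT$ of them. By the chain rule, the divergence between the two hypotheses is at most $pT\theta^2/2=\ell/4$. Lemma 7 with $I=P_0$ gives a contradiction.

From now on, assume $a_1=\Lambda_k\ge200$. Then $R=a_1/200$, and $a_{t+1}=B^{a_t}$ for $1\le t\le k$. Also $\ell<q$, because $\Lambda_1>1$. Define

$$\rho_t=\epsilon\,2^{-t-4},\qquad M_0=1,\qquad R_t=2^tRM_{t-1}^2,\qquad M_t=M_{t-1}\rho_t^{-R_t},$$

and write $M=M_k$.

**Lemma 8.** *We have $M^{14}\le x$, $R\le M$, $\rho_k^{-2}\le M$, and $M\ge4096$.*

*Proof.* The last three claims follow from $M\ge\rho_k^{-2R}$, $R\ge1$, and $\rho_k\le1/64$.

For the first claim, we show by induction that $\log_BM_t\le a_t/14$, which is equivalent to $M_t^{14}\le a_{t+1}$. Since $1/\rho_t\le B^{t+5}$, we have $\log_BM_1\le12R\le a_1/14$.

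For $t\ge2$, we have $(t+5)2^t\le a_{t-1}$. Indeed, this holds at $t=2$, and with each increase of $t$ the left side at most triples while the right side at least triples. Also $R\le a_{t-1}\le\log_2a_t$, and $M_{t-1}^2\le a_t^{1/7}$ by induction. Consequently,

$$\log_BM_t\le\log_BM_{t-1}+(t+5)2^tRM_{t-1}^2\le2(\log_2a_t)^2a_t^{1/7}\le a_t/14,$$

where the last step uses $a_t\ge2^{200}$. $\square$

**Weights and revealed samples.** Let $S_{t,v}$ contain all samples assigned to node $v$ in rounds $1,\ldots,t$, so that $|S_{t,v}|\le T$. Initially, every sample $i$ is *hidden* and has weight $\lambda_i=1$. Once the assignment of round $t$ is fixed, we process the round as follows.

1. Reveal every hidden sample that belongs to more than $R_t$ of the sets $S_{t,v}$. Call these samples *heavy*. There are at most $pT/R_t$ of them. Their weights are unchanged.
2. For $v=1,\ldots,p$, perform *step* $(t,v)$. If node $v$ is silent, divide the weight of every hidden sample in $S_{t,v}$ by $\rho_t$. Otherwise, set those weights to zero and reveal those samples.

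The weight of a revealed sample never changes again. Each weight is divided by $\rho_t$ at most $R_t$ times in round $t$. Thus all weights lie in $[0,M_t]$ through that round. Let $\lambda^{\rm fin}$ be the final weight vector.

The *view* consists of the PS's coins, the silence indicators, and the revealed samples. It determines every correct reply that is sent. In the attacks below, it therefore determines the assignments, the weights, and the output.

At step $(t,v)$, write $\rho=\rho_t$. Let $\lambda$ be the weight vector before the step. Let $u$ equal $\lambda$ on the hidden samples of $S_{t,v}$, and zero elsewhere. Let $\chi$ indicate that $v$ is silent, and put

$$D=\chi/\rho-1,\qquad Y=\theta\langle u,X-\theta\lambda\rangle.$$

The step changes $\lambda$ to $\lambda+Du$. Let $\bar Y$ be $Y$ clipped to $[-\rho/2,\rho/2]$.

**The two attacks.** Before the protocol starts, draw independent uniform variables $U_{t,v}\in[0,1]$, and set

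$$Q=\{v:U_{t,v}\le2\rho_t\text{ for some }t\}.$$

Each node belongs to $Q$ independently, with probability at most $\epsilon/8$. Hence

$$\Pr(|Q|>q)\le\binom pq(\epsilon/8)^q\le(e/8)^q\le e^{-q}\le\delta.$$

Define two laws, under both of which every non-silent node replies correctly.

- Under $P_0$, the samples are i.i.d. $\mathcal N(0,1)$. Node $v$ is silent in round $t$ exactly when $U_{t,v}\le\rho$.
- Under $P_1$, the samples are i.i.d. $\mathcal N(\theta,1)$. Node $v$ is silent in round $t$ exactly when $U_{t,v}\le\rho+(1-\rho)\bar Y$.

Only members of $Q$ are ever silent, and neither attack uses future coins of the PS. Conditional on $U$, each is an attack by a fixed set, and it is permitted whenever $|Q|\le q$. Our test thus errs with probability at most $2\delta$ under each law.

Let $\nu_\rho$ be the Bernoulli$(\rho)$ mass function. After integrating out $U$, the probability of the bit $\chi$ under $P_1$, given the samples and the preceding view, is

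$$\nu_\rho(\chi)(1+D\bar Y).\tag{8}$$

**An intermediate law.** Define $I$ as follows. The silence indicators in round $t$ are independent Bernoulli$(\rho_t)$ variables. When sample $i$ is revealed, it receives the value

$$X_i=\theta\lambda_i^{\rm fin}+\xi_i,$$

where $\xi_i$ is a fresh standard Gaussian. This is well defined, since the final weight of $i$ is known at that moment. Samples that remain hidden receive their values by the same formula at the end.

Multiplying conditional densities in the order of generation shows that, given the PS's coins, the joint density of the samples and indicators under $I$ is

$$\varphi(X-\theta\lambda^{\rm fin})\prod_{\rm steps}\nu_\rho(\chi),\tag{9}$$

where $\varphi$ is the standard multivariate Gaussian density. Given the view at any time, the $\xi_i$ of the hidden samples are independent standard Gaussians. They are also independent of the next indicator.

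**Divergence from $P_0$.** Under both $I$ and $P_0$, the indicators have the same conditional laws, and a sample revealed by a reply is conditionally $\mathcal N(0,1)$. Only the heavy samples differ. Those of round $t$ have conditional means in $[0,\theta M_{t-1}]$ under $I$, and mean zero under $P_0$. By the chain rule,

$$\mathrm{KL}(I^{\rm view}\|P_0^{\rm view})\le\sum_{t=1}^k\frac{pT}{R_t}\cdot\frac{\theta^2M_{t-1}^2}2\le\frac{pT\theta^2}{2R}=\frac\ell4.\tag{10}$$

**Divergence from $P_1$.** We compare the joint laws of the coins, the indicators, and all samples. This can only increase the divergence. In one step,

$$\ln\frac{\varphi(X-\theta(\lambda+Du))}{\varphi(X-\theta\lambda)}=DY-\tfrac12D^2\theta^2\|u\|^2.$$

The initial weights all equal 1. By (8), (9) and telescoping, $\ln(dI/dP_1)$ is therefore the sum over all steps of

$$f=DY-\tfrac12D^2\theta^2\|u\|^2-\ln(1+D\bar Y).$$

We have $|D|\le1/\rho$ and $|D\bar Y|\le1/2$. We use the two elementary bounds

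$$-\ln(1+z)\le-z+z^2/2+|z|^3\quad(|z|\le1/2),\qquad|Y-\bar Y|\le|Y|^3/\rho^2.$$

The second follows from $z-1/2\le z^3$ for $z\ge0$. Together with $|\bar Y|\le|Y|$, they give

$$f\le\tfrac12D^2\big(Y^2-\theta^2\|u\|^2\big)+2|Y|^3/\rho^3.\tag{11}$$

Put $s^2=\theta^2TM^2=RM^2/(2x)$. By Lemma 8, $s\le M^{3/2}x^{-1/2}\le1$. Under $I$, write

$$Y=Z+W,\qquad Z=\theta\langle u,\xi\rangle,\qquad W=\theta^2\langle u,\lambda^{\rm fin}-\lambda\rangle.$$

The vector $u$ has at most $T$ nonzero entries, and all weights lie in $[0,M]$. Hence $|W|\le s^2$ on every execution. Given the view before the step, $Z$ is independent of $D$ and is a centered Gaussian with variance $\theta^2\|u\|^2\le s^2$. It follows that

$$\mathbb E_I\big[D^2(Z^2-\theta^2\|u\|^2)\big]=0,$$

$$\mathbb E_I|2ZW+W^2|\le3s^3,\qquad\mathbb E_I|Y|^3\le4(1.6s^3+s^6)\le10.4s^3.$$

Substituting into (11) gives $\mathbb E_If\le23s^3/\rho^3$. There are $p$ steps per round, and $\sum_t\rho_t^{-3}\le\frac87\rho_k^{-3}$. Using $p=\ell x$ and Lemma 8, we obtain

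$$\mathrm{KL}(I^{\rm view}\|P_1^{\rm view})\le27ps^3\rho_k^{-3}\le\frac{27\ell M^6}{\sqrt x}\le\frac{27\ell}M\le\frac\ell4.\tag{12}$$

By (10), (12) and Lemma 7, the test errs with probability greater than $2\delta$ under $P_0$ or $P_1$. This is a contradiction. $\square$

### A.5 Proof of Corollary 5

For the lower bound, embed the distributions of Theorem 4 in the first coordinate of $\mathbb R^d$.

For the upper bound, use $k'=\min\{k,k^*\}$ rounds, so that $\Lambda_{k'}=\Lambda_k$. Theorem 3(1) bounds the load by $C_1(k'+\Lambda_kb/p)$ for some $C_1=C_1(\epsilon_0)$. Take $C_0=2C_1$ and $b=pT/(2C_1\Lambda_k)$. The load is then at most $T$, and the error is $O\big(\sigma\sqrt{\Lambda_k\ell/(pT)}\big)$. $\square$
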